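# How Much Independence Does a Typical Random Code Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error exponent of a code with independent random codewords concentrates at the typical random-coding (TRC) exponent. We ask what survives when the codewords are only $k$-wise independent. We treat i.i.d. and constant-composition codewords at positive rates, with maximum-likelihood decoding, on nontrivial discrete memoryless channels whose zero-error capacity is zero. Four-wise independence forces concentration at the TRC exponent. Under three-wise independence, the possible limit laws of the exponent are exactly the probability distributions on an explicit interval, which is nondegenerate precisely below a positive threshold rate. For constant composition, the interval runs from the TRC exponent to the larger of the expurgated and random-coding exponents. Thus pairwise independence fails to imply concentration on every such channel. At low rates and for small deviations, we also determine the exponent of the largest probability of beating the TRC exponent: it is proportional to $\lfloor k/4\rfloor$. The main tool is a form of expurgation that preserves exact three-wise independence.

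## I. Introduction

Random coding asks little of the joint law of the codewords. Gallager's proofs of the random-coding and expurgated bounds [1] examine two codewords at a time, so pairwise independence is enough for them. Domb, Zamir and Feder [2] used independence of triples to show that the random-coding exponent is tight for the average linear code.

At low rates, the ensemble average is dominated by rare bad codes. Barg and Forney [3] found the TRC exponent of the binary symmetric channel (BSC), and showed that the typical linear code does better and attains the expurgated exponent. For constant-composition codes on a discrete memoryless channel (DMC), the TRC exponent was bounded in [4] and determined by Merhav [5]. Tamir *et al.* [6] proved that the exponent of a code with independent codewords concentrates there, with a doubly exponential upper tail. Cocco *et al.* [7] derived a lower bound on the typical exponent from pairwise independence alone.

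Truong, Cocco, Font-Segura and Guillén i Fàbregas [8] state two-sided concentration on DMCs for ensembles with pairwise-independent codewords. They infer that codes attaining the expurgated exponent are atypical in such ensembles. Constructions that do make this exponent typical on a general DMC, such as [9], [10], give up independence already for pairs.

The variance calculations in [8], however, treat two *pairs* of codewords as independent, which is a property of four codewords. The distinction matters. A random binary affine code has three-wise independent codewords, so by [3] a coin toss between it and a fully independent code gives an ensemble whose exponent does not concentrate on the BSC. That example relies on the symmetry of the channel. We ask in general which error exponents are compatible with $k$-wise independence, and with what probability.

For DMCs satisfying (2) below, Sec. III gives these answers.

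- Theorem 1 shows that four-wise independence forces convergence to the TRC exponent. This is the conclusion of [8, Th. 1] with the required hypothesis made explicit. We prove it independently.
- Theorem 2, the main result, identifies all limit laws under three-wise independence. For constant composition at low rates, the expurgated exponent is exactly the best typical exponent of such an ensemble.
- Theorem 3 finds the exact exponent of the heaviest upper tail for every $k$, at low rates and in a stated range of deviations.

For general channels, Sec. IV contains two further results.

- Theorem 4 shows how to avoid a sparse set of forbidden pairs while keeping exact limited independence.
- Theorem 5 deduces an expurgated bound that holds with high probability in a three-wise independent ensemble.

Restoring exact independence through a rare compensating event is familiar from lower bounds for hashing [11]. We also use the small sample spaces of Alon, Babai and Itai [12]. The analogous extremal problem for $k$-wise independent bits is studied in [13]. The proofs are in Sec. V and the Appendix.

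## II. Preliminaries

Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$, and let $Q$ have full support on $\mathcal X$. Logarithms are natural unless marked. For $R>0$, a code $\mathcal C_n=(\boldsymbol X_1,\dots,\boldsymbol X_M)$ has $M=\lceil e^{nR}\rceil$ codewords. Decoding is by maximum likelihood, with ties counted as errors:
$$
P_{\rm e}(\mathcal C_n)=\frac1M\sum_{i}W^n\big(\{\boldsymbol y: W^n(\boldsymbol y|\boldsymbol X_j)\ge W^n(\boldsymbol y|\boldsymbol X_i)\text{ for some }j\ne i\}\,\big|\,\boldsymbol X_i\big). \tag{1}
$$
The error exponent is $E_n=-\frac1n\log P_{\rm e}(\mathcal C_n)$.

Put $Z(x,x')=\sum_y\sqrt{W(y|x)W(y|x')}$ and $d_{\rm B}=-\log Z$. As in [8], we assume
$$
0<\max_{x,x'}d_{\rm B}(x,x')<\infty. \tag{2}
$$
Any two codewords then share a possible output, so $E_n$ is uniformly bounded. Convergence of $E_n$ in distribution therefore implies convergence of its mean.

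The codeword law is either $Q^n$ (the *i.i.d.* case) or uniform on the sequences of a type $Q_n$ with $\max_x|Q_n(x)-Q(x)|\le 1/n$ (the *constant-composition* case). An ensemble is **$k$-wise independent** if any $k$ codewords with distinct indices are independent and have this law. Mixtures of such ensembles are again $k$-wise independent. In the constant-composition case, every minimization below is restricted to distributions whose input marginals equal $Q$.

For a distribution $P$ of $(X,X')$ or of $(X,X',Y)$, write
$$
D_1=D(P_X\|Q),\quad D_2=D(P_{X'}\|Q),\quad I=I_P(X;X'),\quad d=\mathbb E_P[d_{\rm B}(X,X')],
$$
and $D_{12}=D(P_{XX'}\|Q\times Q)=I+D_1+D_2$. Call $P$ *symmetric* if it is invariant under exchanging $X$ and $X'$. Let
$$
\Phi(r)=\min\{D_{12}+d:\ D_{12}\le r\},\qquad 0<r\le\infty. \tag{3}
$$
By strict convexity, the minimizer $P_r$ is unique and hence symmetric. In primal form (see [14], [15]), the usual exponents are
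$$
E_{\rm rce}(R)=\min_{P_{XY}}\big\{D(P_{XY}\|Q\times W)+[D(P_{XY}\|Q\times P_Y)-R]_+\big\}, \tag{4}
$$
$$
E_{\rm ex}(R)=\Phi(R)-R,\qquad E_{\rm trc}(R)=\max\{E_{\rm rce}(R),\,E_{\rm ex}(2R)+R\}. \tag{5}
$$
We also use the two rates
$$
R_{\rm x}=D_{12}(P_\infty),\qquad R_\star=I(P_\infty)+D_1(P_\infty).
$$
Lemma 1 below gives $R_\star>R_{\rm x}/2>0$. For constant composition, $R_\star=R_{\rm x}$.

Call a triple $(x,x',y)$ *allowed* if $W(y|x)W(y|x')>0$, and on such triples let $L=\log\frac{W(y|x')}{W(y|x)}$. Let $\mathcal P$ be the set of distributions on allowed triples with $\mathbb E_P[L]\ge0$. Define
$$
K(P)=I_P(X';X,Y)+D_2,\qquad J(P)=D(P_{XY}\|Q\times W)+[K(P)-R]_+ .
$$
The *three-wise exponent* is
$$
E_{\rm 3w}(R)=\min\big\{J(P):\ P\in\mathcal P,\ \max\{D_1,D_2\}\le R,\ I+\min\{D_1,D_2\}\le R\big\}. \tag{6}
$$
For constant composition, this is the exponent of Csiszár and Körner [14].

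## III. Discrete Memoryless Channels

The results of this section assume (2) and cover both codeword laws.

**Theorem 1.** For every $R>0$ and every sequence of four-wise independent ensembles, $E_n\to E_{\rm trc}(R)$ in probability.

*Proof:* Sec. V-A.

With one degree of independence less, the exponent is confined to an interval and is otherwise unconstrained.

**Theorem 2.** Let $R>0$.

(a) For every sequence of three-wise independent ensembles and every $\varepsilon>0$,
$$
\mathbb P\big[E_{\rm trc}(R)-\varepsilon\le E_n\le E_{\rm 3w}(R)+\varepsilon\big]\to1 .
$$

(b) Every probability distribution on $[E_{\rm trc}(R),E_{\rm 3w}(R)]$ is the limit law of $E_n$ for some sequence of three-wise independent ensembles.

(c) We have $E_{\rm 3w}(R)>E_{\rm trc}(R)$ if and only if $R<R_\star$. Moreover,
$$
E_{\rm 3w}(R)\le\max\{E_{\rm rce}(R),E_{\rm ex}(R)\}, \tag{7}
$$
with equality for constant composition.

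*Proof:* Sec. V-B.

Thus four is the least degree of independence that guarantees concentration when $0<R<R_\star$, and three is enough when $R\ge R_\star$. In particular, on every channel considered here, the hypothesis of [8, Th. 1] cannot be taken to be pairwise independence alone.

For i.i.d. codewords, (7) is strict whenever $E_{\rm ex}(R)>E_{\rm rce}(R)$ and the marginals of $P_R$ differ from $Q$ (Appendix B). The reason is that ordinary expurgation can also discard codewords of atypical composition, whereas pairwise independence forces them to appear.

We next ask how likely a code is to beat the TRC exponent. Let $0<2R\le R_{\rm x}$, a range containing all positive rates with $E_{\rm trc}>E_{\rm rce}$. Set
$$
E^{(\lambda)}=E_{\rm ex}(2R-\lambda)+R-\lambda=\Phi(2R-\lambda)-R .
$$
As $\lambda$ goes from $0$ to $R$, this increases strictly from $E_{\rm trc}(R)$ to $E_{\rm ex}(R)$.

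**Theorem 3.** Let $0<2R\le R_{\rm x}$ and fix $k\ge2$. Then
$$
\lim_{n\to\infty}-\frac1n\log\,\sup\,\mathbb P\big[E_n\ge E^{(\lambda)}\big]=\Big\lfloor\frac k4\Big\rfloor\lambda, \tag{8}
$$
where the supremum is over $k$-wise independent ensembles, in each of these cases:

1. constant composition and $0<\lambda\le 2R/3$;
2. constant composition, $R\le R_1$ and $0<\lambda<R$, where $R_1>0$ depends on $W,Q$;
3. i.i.d. codewords and $0<\lambda\le\lambda_0$, where $\lambda_0>0$ depends on $W,Q,R$.

*Proof:* Sec. V-C.

Independence therefore helps only in multiples of four. Seven-wise independence guarantees the same tail exponent as four-wise independence, and no fixed $k$ recovers the doubly exponential tail of [6].

Two questions remain open. We do not know whether (8) holds for constant composition at all $\lambda<R$ when $R>R_1$. Nor do we know whether a merely pairwise-independent ensemble can typically exceed $E_{\rm 3w}$. For constant composition, that would require codes beating both the random-coding and expurgated exponents.

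## IV. General Channels

The construction behind Theorems 2 and 3 uses no property of the channel. Let $\mathsf Q$ be a distribution with full support on a finite set of words. Let $\Gamma$ be a symmetric set of forbidden pairs, and put $\Gamma(\boldsymbol x)=\{\boldsymbol x':(\boldsymbol x,\boldsymbol x')\in\Gamma\}$. A code is *$\Gamma$-free* if $(\boldsymbol X_i,\boldsymbol X_j)\notin\Gamma$ for all $i\ne j$.

Here ensembles have $M\ge2$ codewords with law $\mathsf Q$. For $0<\varepsilon\le\frac12$, set
$$
p=\max_{\boldsymbol x}\mathsf Q(\Gamma(\boldsymbol x)),\qquad \mu=\binom M2\mathsf Q^2(\Gamma),\qquad a=\lceil\log_2(M/\varepsilon)\rceil. \tag{9}
$$

**Theorem 4.** Suppose that $Mp\le\varepsilon^2/(2a^5)$.

(a) Some three-wise independent ensemble is $\Gamma$-free with probability at least $1-2\varepsilon$.

(b) For every integer $s\ge1$, some $(4s+3)$-wise independent ensemble is $\Gamma$-free with probability at least $\frac18(1+8a^4\mu)^{-s}$.

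*Proof:* Sec. V-D.

For fixed $\varepsilon$, the hypothesis is the Gilbert–Varshamov condition $Mp\le 1$ up to logarithmic factors. The expected number $\mu$ of forbidden pairs is the same in every pairwise-independent ensemble and may be very large. In (a), all of it comes from an event of probability at most $2\varepsilon$.

**Theorem 5.** Consider any channel with finite alphabets and Bhattacharyya coefficients $Z(\boldsymbol x,\boldsymbol x')$ between words. For $\rho\ge1$, let $z=\max_{\boldsymbol x}\sum_{\boldsymbol x'}\mathsf Q(\boldsymbol x')Z(\boldsymbol x,\boldsymbol x')^{1/\rho}$. Some three-wise independent ensemble satisfies
$$
\mathbb P\Big[P_{\rm e}\le\big(2a^5Mz/\varepsilon^2\big)^\rho\Big]\ge1-3\varepsilon .
$$

*Proof:* Sec. V-E.

When the sum defining $z$ does not depend on $\boldsymbol x$, this is Gallager's expurgated bound up to a factor polylogarithmic in $M$, for fixed $\varepsilon$ and $\rho$.

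## V. Proofs of Theorems

We begin with five lemmas on exponents and types, proved in the Appendix, and then give the construction. The symbols $\doteq$ and $\dot\le$ hide factors $e^{o(n)}$, uniformly over types.

For $0\le t\le R$, let $\mathcal U_t$ be the set of distributions $P_{XX'}$ satisfying
$$
\max\{D_1,D_2\}\le R,\qquad D_{12}\le2R,\qquad I+\min\{D_1,D_2\}\le R+t . \tag{10}
$$
Put $F(t)=\min\{J(P):P\in\mathcal P,\ P_{XX'}\in\mathcal U_t\}$, so that $F(0)=E_{\rm 3w}(R)$.

For $P$ on $\mathcal X^2$, define its *extension*
$$
\widehat P(x,x',y)=P(x,x')\sqrt{W(y|x)W(y|x')}\big/Z(x,x').
$$
Let $J^{\rm ub}(P)=D(P_{XY}\|Q\times W)+K(P)-R$. This function is convex and at most $J$, with equality when $K\ge R$. Expanding the logarithms gives
$$
J^{\rm ub}(P)=D_{12}+d-R+\tfrac12\mathbb E_P[L]+D\big(P\,\|\,\widehat{P_{XX'}}\big). \tag{11}
$$
Note also that $K\ge I+D_2$, and that $\mathbb E_P[L]=0$ for symmetric $P$.

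**Lemma 1.** The function $\Phi$ is continuous on $(0,\infty)$ and strictly decreasing on $(0,R_{\rm x}]$. For $0<r\le\infty$, we have $D_{12}(P_r)=\min\{r,R_{\rm x}\}$ and $I(P_r)>0$.

**Lemma 2.** The function $F$ is continuous and nonincreasing, $F(R)=E_{\rm trc}(R)$, and Theorem 2(c) holds. If $R<R_\star$, then $E_{\rm trc}(R)=\Phi(2R)-R$.

An *error type* is the joint type of a triple $(\boldsymbol x,\boldsymbol x',\boldsymbol y)$ in which $\boldsymbol x,\boldsymbol x'$ are possible codewords and $W^n(\boldsymbol y|\boldsymbol x')\ge W^n(\boldsymbol y|\boldsymbol x)>0$.

**Lemma 3.** Every symmetric $P\in\mathcal P$ is the limit of error types $P^{(n)}$ of length $n$. For $t\in[0,R]$ and $\varepsilon>0$, there are error types $P^{(n)}$ that, for all large $n$, satisfy $J(P^{(n)})\le F(t)+\varepsilon$ and satisfy (10) with a fixed positive margin.

For $t<R$, let $\Gamma_t$ consist of the pairs whose joint type has $I+\min\{D_1,D_2\}>R+t$. Put $\Gamma_R=\emptyset$.

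**Lemma 4.** For pairwise-independent ensembles, $t\in[0,R]$ and $\varepsilon>0$,
$$
\mathbb P\big[\mathcal C_n\text{ is }\Gamma_t\text{-free and }E_n<F(t)-\varepsilon\big]\to0 .
$$

Now fix an error type $P$ of length $n$. We use the following probabilities:

- $\alpha_1$ and $\alpha_2$, that a codeword has type $P_X$ and $P_{X'}$, respectively;
- $\sigma$, that two independent codewords have type $P_{XX'}$;
- $\tau$, that a codeword and its channel output have type $P_{XY}$;
- $\pi$, that an independent codeword completes a given pair of type $P_{XY}$ to a triple of type $P$.

The method of types [16] gives
$$
\alpha_i\doteq e^{-nD_i},\qquad \sigma\doteq e^{-nD_{12}},\qquad \tau\doteq e^{-nD(P_{XY}\|Q\times W)},\qquad \pi\doteq e^{-nK}. \tag{12}
$$
Let $N$ count the ordered pairs $i\ne j$ for which $(\boldsymbol X_i,\boldsymbol X_j)$ has type $P_{XX'}$, and put $\bar N=\mathbb E[N]=M(M-1)\sigma$. Let $m_{i,\boldsymbol y}$ count the $j\neq i$ for which $(\boldsymbol X_i,\boldsymbol X_j,\boldsymbol y)$ has type $P$, and set
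$$
B_u=\sum_i\sum_{\boldsymbol y}W^n(\boldsymbol y|\boldsymbol X_i)\binom{m_{i,\boldsymbol y}}u .
$$
Permutation invariance gives $B_1=hN$ for a constant $h$. Under $(u+1)$-wise independence,
$$
h\bar N=M(M-1)\tau\pi,\qquad \mathbb E[B_u]=M\binom{M-1}u\tau\pi^u\le h\bar N(M\pi)^{u-1}. \tag{13}
$$

**Lemma 5.** Let $P=P^{(n)}$ be a sequence of error types and let $\varepsilon>0$.

(a) Under three-wise independence, $\mathbb P[N\ge\bar N/2,\ E_n>J(P)+\varepsilon]\to0$.

(b) Under four-wise independence,
$$\operatorname{Var}(N/\bar N)\ \dot\le\ e^{-n(2R-D_{12})}+e^{-n(R-\max\{D_1,D_2\})}.$$

(c) Under three-wise independence,
$$\big(\mathbb E|N/\bar N-1|\big)^2\ \dot\le\ e^{-n(R-I-\min\{D_1,D_2\})}+e^{-n(R-\max\{D_1,D_2\})}.$$

**The construction.** Work in the setting of (9). Fix $0<\beta\le\frac12$ and let $\ell=\lceil a^2/(2\beta)\rceil\le a^2/\beta$. Draw a *pool* of independent candidates $\boldsymbol X_{i,u}\sim\mathsf Q$, for $i\le M$ and $u\in\mathbb Z_\ell$. The code will be $\boldsymbol X_i=\boldsymbol X_{i,S_i}$, for indices $S_i$ chosen after seeing the pool.

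A *conflict* is a pair of candidates of different messages whose words form a pair in $\Gamma$. Join two messages if some of their candidates conflict. A *cluster* is a connected component with more than one message. The pool is *sparse* if each cluster contains at most $\beta\ell$ conflicts.

**Lemma 6.** If $Mp\le\beta^2/(2a^5)$, the pool is sparse with probability at least $1-\varepsilon$.

*Proof.* In a cluster, take a spanning forest of the conflict graph on the candidates. Its edges still connect all messages of the cluster. If it has fewer than $a$ edges, the cluster has at most $\binom a2\le\beta\ell$ conflicts.

Otherwise, we can list $a$ forest edges so that each one after the first touches a message touched earlier. The number of such lists is at most $(M\ell)^2(aM\ell^2)^{a-1}\le M(aM\ell^2)^a$. Removing leaves one at a time shows that all edges of a fixed $a$-edge forest are conflicts with probability at most $p^a$. Since $aM\ell^2p\le\frac12$, the union bound gives $M2^{-a}\le\varepsilon$. ∎

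**Lemma 7.** Fix a sparse pool with $c$ conflicts. There are $k$-wise independent uniform indices $S_1,\dots,S_M$ that select no conflicting pair with probability at least

- $1-\beta$, if $k=3$;
- $\frac12(1+2c)^{-s}$, if $\beta=\frac12$ and $k=4s+3$ with $s\ge0$.

*Proof.* For a cluster $A$, let $U_A$ be the uniform distribution on $\mathbb Z_\ell^A$. Let $G_A$ be the event that $S_i-S_j\ne u-v$ for every conflict $\{(i,u),(j,v)\}$ in $A$. On $G_A$, no conflict of $A$ is selected. Sparsity gives $U_A(G_A)\ge1-\beta$, so
$$
\nu^0_A=U_A(\,\cdot\mid G_A),\qquad \nu_A^1=\frac{U_A-(1-\beta)\nu_A^0}{\beta}
$$
are probability distributions. Both are invariant under adding a common constant to all indices. Hence *each single index is uniform under either distribution*.

Take $\lfloor k/2\rfloor$-wise independent Bernoulli$(\beta)$ bits $\xi_A$. Given the bits, draw the indices of each cluster from $\nu_A^{\xi_A}$, independently across clusters. Give all other messages independent uniform indices.

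Consider any $k$ messages. Given the bits, the law of their indices factors over clusters. A cluster containing just one of them contributes a uniform factor, whatever its bit. At most $\lfloor k/2\rfloor$ clusters contain two or more. Their bits are independent, and averaging over them replaces each $\nu_A^{\xi_A}$ by $U_A$. The $k$ indices are therefore independent and uniform.

No conflict is selected when all bits vanish. For $k=3$, take all bits equal, which gives probability $1-\beta$.

For the second claim, assume $c\ge1$. We use the following result of [12]: for $b\ge1$, a uniform probability space with $2\cdot2^{bs}$ points carries $2^b-1$ unbiased $(2s+1)$-wise independent bits. After complementing some bits, one of these points makes them all zero. There are at most $c$ clusters, so it suffices to choose $c<2^b\le2c$. ∎

To define the ensemble, let $S_i^0$ be independent uniform indices, independent of the pool. If the pool is sparse, apply Lemma 7, taking $S_i=S_i^0$ outside the clusters. Otherwise take $S_i=S_i^0$ for all $i$. Any $k$ indices are jointly uniform given the pool, so they are independent of it. The corresponding codewords are thus independent with law $\mathsf Q$, and the ensemble is exactly $k$-wise independent.

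### A. Proof of Theorem 1

Lemmas 2 and 4, with $t=R$, give $\mathbb P[E_n<E_{\rm trc}(R)-\varepsilon]\to0$.

For the other direction, take the types of Lemma 3 with $t=R$. By Lemma 5(b), $N/\bar N\to1$ in probability. Lemma 5(a) then gives $\mathbb P[E_n>E_{\rm trc}(R)+2\varepsilon]\to0$. ∎

### B. Proof of Theorem 2

The lower bound in (a) is again Lemma 4. For the upper bound, take the types of Lemma 3 with $t=0$, and apply Lemma 5(c) and then Lemma 5(a). Part (c) is contained in Lemma 2.

For (b), fix $0<t<R$. Run the construction with $\Gamma=\Gamma_t$, $k=3$ and $\varepsilon=\beta=1/n$. By (12), a given word forms a specified joint type with an independent codeword with probability at most $\sigma/\alpha_1\doteq e^{-n(I+D_2)}$. Hence $Mp\ \dot\le\ e^{-nt}$, while $a$ is of order $n$.

By Lemmas 6 and 7, the code is $\Gamma_t$-free with probability tending to one. Lemma 4 gives $\mathbb P[E_n<F(t)-\eta]\to0$ for every $\eta>0$.

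For the reverse bound, take the types $P^{(n)}$ of Lemma 3 for this $t$ and accuracy $\eta$. Pairs of type $P^{(n)}_{XX'}$ lie outside $\Gamma_t$. The words $\boldsymbol X_i^0=\boldsymbol X_{i,S_i^0}$ are fully independent, so Lemma 5(b) shows that their pair count $N^0$ satisfies $N^0/\bar N\to1$ in probability.

Condition on the indices $S^0$ and on two words $\boldsymbol X_i^0,\boldsymbol X_j^0$ of this joint type. These two candidates do not conflict. At most $2M\ell^2$ other candidate pairs involve message $i$ or $j$, and each is a conflict with conditional probability at most $p$. Thus, with conditional probability at least $1-2M\ell^2p\ge1-1/a$, neither message lies in a cluster and both words are kept.

It follows that $\mathbb E[(N^0-N)_+]\le\bar N/a$, so $\mathbb P[N\ge\bar N/2]\to1$. The constructed ensemble is three-wise independent, and Lemma 5(a) gives $\mathbb P[E_n>F(t)+2\eta]\to0$. Hence $E_n\to F(t)$ in probability.

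Mixing these ensembles realizes every finitely supported distribution on $\{F(t):0<t<R\}$. Since $F$ is continuous, these distributions are weakly dense among all distributions on $[F(R),F(0)]$. A diagonal argument completes the proof. ∎

### C. Proof of Theorem 3

Put $s=\lfloor k/4\rfloor$. For $0<\lambda'<R$ and $\delta>0$, consider the compact set
$$
\mathcal S(\lambda',\delta)=\{P_{XX'}:\ D_{12}\le2R+\delta,\ \ D_{12}+d\le\Phi(2R-\lambda')\}. \tag{14}
$$
By Lemma 1, $D_{12}\ge2R-\lambda'$ on this set. For constant composition, this gives
$$
I+\min\{D_1,D_2\}>R\quad\text{on }\mathcal S(\lambda',\delta). \tag{15}
$$
In the i.i.d. case, the sets shrink to $\{P_{2R}\}$ as $\lambda',\delta\to0$. At that point $I>0$ and $I+D_1=R+I/2$. We can therefore fix $\lambda_0<R/2$ and $\delta$ so that both (15) and $I\ge2\lambda_0$ hold on $\mathcal S(2\lambda_0,\delta)$.

*1) Lower bound on the probability.* Take $\lambda'$ slightly larger than $\lambda$. Let $\Gamma$ consist of the pairs whose joint type satisfies the two inequalities in (14). All limit points of these types lie in $\mathcal S(\lambda',\delta)$. By (12) and (15), $Mp$ is exponentially small and $\mu\ \dot\le\ e^{n\lambda'}$.

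Run the construction with $\beta=\frac12$, $\varepsilon=1/n$ and independence $4s+3\ge k$. Here $\ell$ is polynomial in $n$. By Lemma 6 and Markov's inequality, with probability tending to one the pool has all of these properties:

- it is sparse and has $c\ \dot\le\ e^{n\lambda'}$ conflicts;
- no pair of candidates has $D_{12}>2R+\delta$;
- the sum of $e^{-nd}$ over candidate pairs with $D_{12}+d>\Phi(2R-\lambda')$ is at most $e^{n(2R-\Phi(2R-\lambda'))+o(n)}$.

For such a pool, the union and Bhattacharyya bounds show that every conflict-free selection has $E_n\ge E^{(\lambda')}-o(1)>E^{(\lambda)}$. By Lemma 7, such a selection is made with probability at least $e^{-ns\lambda'-o(n)}$. Let $\lambda'\downarrow\lambda$.

*2) Upper bound on the probability.* We may assume $s\ge1$. Take $0<\lambda'<\lambda$ and let $P$ be the extension of $P_{2R-\lambda'}$. We claim that
$$
R-D_1\ge\lambda',\qquad 2(K-R)\ge\lambda'. \tag{16}
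$$
Since $I+2D_1=2R-\lambda'$ and $K\ge I+D_1$, both inequalities follow from $I\ge2\lambda'$. This covers cases 1 and 3.

In case 2, $D_1=0$, and $P$ tends to the extension of $Q\times Q$ as $R\to0$, uniformly in $\lambda'$. That extension has $K=I(X';Y|X)>0$. Otherwise, its conditional law of $Y$ given $(x,x')$ would equal $W(\cdot|x)$ and, by symmetry, $W(\cdot|x')$, contradicting (2). Hence $K\ge3R/2$ for all $R\le R_1$, with a suitable $R_1>0$. This proves (16).

Take error types $P^{(n)}\to P$ from Lemma 3. Choose $s$ disjoint blocks of $\lfloor M/s\rfloor$ messages, and define $N,\bar N,B_u$ separately within each block. For integers $m\ge0$, we have $m-\binom m3\le2\cdot\mathbf 1\{m\ge1\}$. Each block therefore gives
$$
2MP_{\rm e}(\mathcal C_n)\ge hN-B_3 .
$$
Associate with the block the nonnegative variable
$$
H=4\Big(\frac N{\bar N}-1\Big)^2+\frac{4B_3}{h\bar N}.
$$
If $H<1$, then $P_{\rm e}\ge h\bar N/(8M)$. By (11)–(13), this bound is $\doteq e^{-nE^{(\lambda')}}$. For large $n$, the event $E_n\ge E^{(\lambda)}$ thus forces $H\ge1$ in every block.

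Lemma 5(b), (13) and (16) give $\mathbb E[H]\ \dot\le\ e^{-n\lambda'}$. Each $H$ is a sum of functions of at most four codewords. The product over the blocks is therefore a sum of functions of at most $4s\le k$ codewords, and has the same mean as under full independence. Markov's inequality yields
$$
\mathbb P[E_n\ge E^{(\lambda)}]\le(\mathbb E[H])^s\ \dot\le\ e^{-ns\lambda'},
$$
uniformly over the ensembles. Let $\lambda'\uparrow\lambda$. ∎

### D. Proof of Theorem 4

For (a), apply Lemmas 6 and 7 with $\beta=\varepsilon$. The code is $\Gamma$-free with probability at least $(1-\varepsilon)^2\ge1-2\varepsilon$.

For (b), take $\beta=\frac12$, so that $\ell=a^2$ and $\mathbb E[c]=a^4\mu$. With probability at least $1-\varepsilon-\frac14\ge\frac14$, the pool is sparse and $c\le4a^4\mu$. Now apply Lemma 7. ∎

### E. Proof of Theorem 5

Let $p_0=\varepsilon^2/(2a^5M)$ and $\Gamma=\{Z^{1/\rho}>z/p_0\}$. Markov's inequality gives $p\le p_0$, so Theorem 4(a) applies. A $\Gamma$-free code satisfies
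$$
P_{\rm e}\le\frac1M\sum_{i\ne j}Z(\boldsymbol X_i,\boldsymbol X_j)\,\mathbf 1\{(\boldsymbol X_i,\boldsymbol X_j)\notin\Gamma\}.
$$
By pairwise independence, the right side has mean at most $Mz(z/p_0)^{\rho-1}\le\varepsilon(z/p_0)^\rho$. It therefore exceeds $(z/p_0)^\rho$ with probability at most $\varepsilon$. ∎

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

The function $\Phi$ is finite and convex, hence continuous on $(0,\infty)$. If $D_{12}(P_r)<r$, then $P_r$ is a local minimizer of $D_{12}+d$, so it equals $P_\infty$. This gives the formula for $D_{12}(P_r)$. Uniqueness of the minimizers then gives strict monotonicity.

Since $Q\times Q$ is strictly feasible, $P_r$ minimizes $(1+\kappa)D_{12}+d$ for some Lagrange multiplier $\kappa\ge0$. It has full support, and stationarity gives
$$
P_r(x,x')=e^{f(x)+g(x')}Z(x,x')^{1/(1+\kappa)}
$$
for some functions $f,g$. If $I(P_r)=0$, then $d_{\rm B}$ is a function of $x$ plus a function of $x'$. Being symmetric and zero on the diagonal, it then vanishes identically, contrary to (2). ∎

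### B. Proof of Lemma 2

Monotonicity is immediate. The functions $J,D_i,D_{12}$ and $I+D_i$ are convex in $P$. Replacing $\min\{D_1,D_2\}$ in (10) by $D_1$, or by $D_2$, thus gives a finite convex value function of $t\in(-R,\infty)$. Their minimum $F$ is continuous.

We first show that, for $P\in\mathcal P$,
$$
J(P)\ge\max\{E_{\rm rce}(R),\ D_{12}+d-R\}. \tag{17}
$$
The second bound follows from (11). For the first, put $A=D(P_{XY}\|Q\times P_Y)$ and $A'=D(P_{X'Y}\|Q\times P_Y)\le K$. If $A'\ge A$, use $P_{XY}$ in (4). Otherwise use $P_{X'Y}$, noting that
$$
D(P_{XY}\|Q\times W)-D(P_{X'Y}\|Q\times W)=A-A'+\mathbb E_P[L]\ge0 .
$$

Next we show that every symmetric $P\in\mathcal U_t$ satisfies
$$
F(t)\le\max\{E_{\rm rce}(R),\ D_{12}(P)+d(P)-R\}. \tag{18}
$$
Take a minimizer in (4), and let $X'$ be a conditionally independent copy of $X$ given $Y$. The resulting distribution $P^0\in\mathcal P$ is symmetric and has $J(P^0)=E_{\rm rce}(R)$. Also, any symmetric distribution with $K\le R$ has its pair marginal in $\mathcal U_0$.

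If $K(\widehat P)\ge R$, then $\widehat P$ proves (18) by (11). If $K(P^0)\le R$, then $P^0$ proves it. Otherwise some convex combination of the two has $K=R$. It is feasible and has $J=J^{\rm ub}$, so convexity of $J^{\rm ub}$ proves (18).

Applying (17) and (18) with $P_{2R}\in\mathcal U_R$ gives $F(R)=E_{\rm trc}(R)$. Applying them with $P_R\in\mathcal U_0$ gives (7), and equality for constant composition. If $R\ge R_\star$, then $P_\infty\in\mathcal U_0$, and (18) gives $F(0)\le E_{\rm trc}(R)$.

Suppose instead that $R<R_\star$. Then $P_{2R}$ has $I+D_1>R$, because either it equals $P_\infty$ or it has $I+2D_1=2R$ with $I>0$. Its extension has $K>R$, so $F(R)=\Phi(2R)-R$. The compact set $\mathcal U_0$ lies in $\{D_{12}\le2R\}$ and omits the unique minimizer $P_{2R}$. Hence (17) gives $F(0)>F(R)$.

Finally, we justify two remarks of Sec. III. Applied to $P^0$, (17) gives $E_{\rm rce}(R)\ge\Phi(\infty)-R$, so $E_{\rm trc}>E_{\rm rce}$ requires $2R<R_{\rm x}$. If $E_{\rm ex}(R)>E_{\rm rce}(R)$ and $D_1(P_R)>0$, a small step from $P_R$ toward $P_\infty$ stays in $\mathcal U_0$ and strictly lowers $D_{12}+d$. By (18), inequality (7) is then strict. ∎

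### C. Proof of Lemma 3

To round $P\in\mathcal P$, give each triple the count $\lfloor(n-c_0)P(x,x',y)\rfloor$, where $c_0=1/\min_xQ(x)$. Only $O(1)$ positions remain. In the i.i.d. case, fill them with allowed triples $(x,x,y)$.

For constant composition, the deficits of the two input marginals relative to $nQ_n$ are nonnegative and have equal totals. Match them into pairs $(x,x')$, each completed to an allowed triple by (2). If $P$ is symmetric, use only pairs $(x,x)$.

The resulting types converge to $P$. When $P$ is symmetric they are symmetric, so they are error types. This proves the first claim.

For the second, mix a minimizer for $F(t)$ with a small weight of the extension of $Q\times Q$. By convexity, all inequalities in (10) become strict. If every type produced by rounding has $\mathbb E[L]=0$, rounding finishes the proof.

Otherwise some $P^+\in\mathcal P$ has $\mathbb E[L]>0$. To obtain it, take a rounded type with $\mathbb E[L]\ne0$ and exchange $X,X'$ if needed. For constant composition, scale it down and restore the marginals $Q$ with triples $(x,x,y)$, on which $L=0$. Mix in a sufficiently small weight of $P^+$ and then round. All strict inequalities persist, and $J$ is continuous. ∎

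### D. Proof of Lemma 4

Fix $\delta>0$. By (12) and the union bound, with probability tending to one no codeword has $D_1>R+\delta$ and no pair has $D_{12}>2R+\delta$. If the code is also $\Gamma_t$-free, every pair satisfies (10) with $\delta$ added to the right sides. By compactness, for small $\delta$ and large $n$, every error type satisfying these relaxed constraints has $J\ge F(t)-\varepsilon/2$.

An error type $P$ contributes at most
$$
\frac1M\sum_{i,\boldsymbol y}W^n(\boldsymbol y|\boldsymbol X_i)\,\mathbf 1\{m_{i,\boldsymbol y}\ge1\}
$$
to $P_{\rm e}$. Condition on $\boldsymbol X_i$ and use pairwise independence. The mean of this expression is at most $\tau\min\{1,M\pi\}\doteq e^{-nJ(P)}$. Summing over the polynomially many relevant types and applying Markov's inequality proves the claim. ∎

### E. Proof of Lemma 5

(a) Let $\omega=\min\{1,1/(nM\pi)\}$. The inequality
$$
\mathbf 1\{m\ge1\}\ge1-(1-\omega)^m\ge\omega m-\omega^2\binom m2
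$$
gives $MP_{\rm e}\ge\omega hN-\omega^2B_2$. By (13), $\omega^2B_2\le\omega h\bar N/4$ except with probability at most $4/n$. If also $N\ge\bar N/2$, then
$$
P_{\rm e}\ge\tfrac14\,\omega(M-1)\tau\pi\doteq e^{-nJ(P)} .
$$

(b) Indicators of disjoint pairs are independent. A given ordered pair shares both indices with two ordered pairs, and exactly one index with at most $4M$. In the latter case, both have the required type with probability at most $\sigma^2/\min\{\alpha_1,\alpha_2\}$. Thus
$$
\operatorname{Var}(N/\bar N)\le\frac2{\bar N}+\frac4{(M-1)\min\{\alpha_1,\alpha_2\}},
$$
and (12) applies.

(c) The count $N$ is unchanged by exchanging $X$ and $X'$, so assume $D_2\le D_1$. Let $V$ count the codewords of type $P_X$, and put $b=(M-1)\sigma/\alpha_1$.

Given that $\boldsymbol X_i$ equals a word of type $P_X$, the other codewords are pairwise independent. The number of them forming type $P_{XX'}$ with it has mean $b$ and variance at most $b$. Hence $\mathbb E|N-bV|\le M\alpha_1\sqrt b$. Pairwise independence also gives $\mathbb E|V-M\alpha_1|\le\sqrt{M\alpha_1}$. Since $\bar N=bM\alpha_1$,
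$$
\mathbb E|N/\bar N-1|\le b^{-1/2}+(M\alpha_1)^{-1/2}.
$$
The claim follows from (12). ∎
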